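# On the Universal $L_1$ Convergence of Recursive Kernel Estimators of Regression Functions

Claude

*Autonomous unpublished manuscript*

**Summary.** We determine when two classical recursive kernel regression estimates converge in $L_1$ for every distribution of $(X,Y)$ with $E|Y|<\infty$. The kernel is nonnegative, bounded, compactly supported and bounded away from zero near the origin, and the bandwidths $h_n$ tend to $0$. For the Devroye–Wagner estimate, convergence in probability always holds if and only if
$$\sup_n\ \sum_{i=1}^n \frac{h_i^d}{\sum_{j=1}^n\min(h_i,h_j)^d}<\infty .$$
A similar criterion holds for the Greblicki–Ahmad–Lin estimate when $nh_n^d\to\infty$. For nonincreasing bandwidths we also find necessary and sufficient conditions for the almost sure convergence of both estimates. In particular, $h_n^d=n^{-\gamma}$, $0<\gamma<1$, always gives almost sure convergence, whereas $h_n^d=(\log n)^2/n$ can fail even when $X$ has a density.

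## Introduction

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed in $R^d\times R$. Let $\mu$ be the distribution of $X$, and let $m(x)=E\{Y|X=x\}$. The error of an estimate $m_n$ built from the first $n$ pairs will be measured by
$$I_n=\int|m_n(x)-m(x)|\,\mu(dx).$$
We call $m_n$ *weakly (strongly) universally consistent* if $I_n\to0$ in probability (w.p.1) whenever $E|Y|<\infty$.

Given a Borel kernel $K$ and positive numbers $h_i$, write $K_i(x)=K((X_i-x)/h_i)$. We study the estimate of Devroye and Wagner (1980a),
$$m_n(x)=\sum_{i=1}^nY_iK_i(x)\Big/\sum_{i=1}^nK_i(x),\tag{1}$$
and that of Greblicki (1974) and Ahmad and Lin (1976),
$$m_n(x)=\sum_{i=1}^nY_ih_i^{-d}K_i(x)\Big/\sum_{i=1}^nh_i^{-d}K_i(x),\tag{2}$$
where $0/0=0$.

Devroye and Wagner (1980a, Theorem 1) assumed that $X$ has a density, $Y$ is bounded and $h_n\to0$. They obtained $I_n\to0$ w.p.1 for (1) if $\sum h_n^d=\infty$, and for (2) if, for instance, $nh_n^d/\log\log n\to\infty$. Pointwise results without a density are due to Krzyżak and Pawlak (1984) and Greblicki and Pawlak (1987). Krzyżak (1992) treated the $L_1$ error for bounded $Y$.

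The results closest to ours concern (1), with suitable kernels, $h_n\downarrow0$ and $\sum h_n^d=\infty$. Györfi, Kohler and Walk (1998) proved weak and strong convergence in $L_2$ whenever $EY^2<\infty$; see also Györfi et al. (2002, Chapter 24). Walk (2001) proved almost sure convergence at $\mu$-almost every point whenever $E|Y|<\infty$.

We shall see that the $L_1$ error under a first moment obeys a different and stronger bandwidth condition. Our standing conditions are
$$b\,1_{\{\|u\|\le r\}}\le K(u)\le b'\,1_{\{\|u\|\le R\}}\quad\text{for some }b,b',r,R>0,\tag{3}$$
$$h_n\to0.\tag{4}$$
Define
$$S_n=\begin{cases}\displaystyle\sum_{i=1}^n\Big(\sum_{j=1}^n\min(1,h_j/h_i)^d\Big)^{-1}&\text{for estimate (1)},\\[3mm] \displaystyle\sum_{i=1}^n\Big(\sum_{j=1}^n\min(h_i/h_j,h_j/h_i)^d\Big)^{-1}&\text{for estimate (2)},\end{cases}\tag{5}$$
and consider the conditions
$$\sup_nS_n<\infty,\tag{6}$$
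$$nh_n^d\to\infty,\tag{7}$$
$$\#\Big\{n:\ h_n^d\sum_{i=1}^nh_i^{-d}\le t\Big\}=O(t)\quad\text{as }t\to\infty.\tag{8}$$

**Theorem 1.** *Let* (3) *and* (4) *be satisfied.*

(i) *Estimate* (1) *is weakly universally consistent if and only if* (6) *holds. If $\{h_n\}$ is nonincreasing,* (6) *is also necessary and sufficient for its strong universal consistency.*

(ii) *Under* (7), *estimate* (2) *is weakly universally consistent if and only if* (6) *holds.*

(iii) *Let $\{h_n\}$ be nonincreasing. Estimate* (2) *is weakly universally consistent if and only if* (6) *and* (7) *hold. It is strongly universally consistent if and only if* (6), (7) *and* (8) *hold.*

(iv) *Suppose that* (6) *fails, while $\sum h_n^d=\infty$ for estimate* (1), *or* (7) *holds for estimate* (2). *Then there is a distribution such that $X$ has a density, $Y\ge0$, $EY=1$, and $I_n\to\infty$ in probability along a subsequence.*

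Wherever the theorem gives weak (strong) consistency, the proof also gives $\int|m_n-m|^pd\mu\to0$ in the mean (w.p.1) if $E|Y|^p<\infty$, $1\le p<\infty$.

*Remark 1 (Related Work and the Condition on $K$).* The nonrecursive estimate, also covered by Devroye and Wagner (1980a), is not treated here. For it, see Devroye and Krzyżak (1989), Walk (2005), and Hansmann, Kohler and Walk (2019). Condition (6) plays the part of the domination condition of Stone (1977), but it involves only the bandwidths. Condition (8) is that of Jamison, Orey and Pruitt (1965) for the weights $h_n^{-d}$.

Our kernels form a smaller class than those of Devroye and Wagner, who required of a bounded nonnegative kernel only an integrable radial majorant. Some restriction is unavoidable. We prove at the end that *for the Gaussian kernel and strictly decreasing bandwidths, neither estimate is weakly universally consistent.*

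*Remark 2 (Conditions on $\{h_n\}$).* Let $\{h_n\}$ be nonincreasing. Conditions (6)–(8) all follow from
$$\sum_{i\le n}h_i^d\le Cnh_n^d .$$
Indeed, this gives $h_j^d\le2Ch_n^d$ for $n/2\le j\le n$. The $i$-th term of $S_n$ is therefore at most $4Ch_i^d/(nh_n^d)$, which proves (6) and, with $i=n$, (8). Also $nh_n^d\ge h_1^d/C$, so $\sum h_i^d=\infty$, and (7) follows. By Karamata's theorem this covers $h_n^d$ regularly varying of index $-\gamma$ with $0\le\gamma<1$.

If instead $\gamma\ge1$, the terms with $i\ge n/M$ give, for both estimates and every $M>1$,
$$\liminf S_n\ge\int_{1/M}^1\frac{du}{u(1+\log(1/u))}=\log(1+\log M).$$
Thus, for nonincreasing regularly varying bandwidths tending to zero, either estimate is universally consistent, weakly or strongly, exactly when $\gamma<1$. The choice $h_n^d=(\log n)^2/n$ (for large $n$) meets every bandwidth condition of Devroye and Wagner (1980a), yet falls under (iv).

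Finally, (8) does not follow from (6) and (7), so weak and strong universal consistency differ for (2). Put $c_0=2$ and $c_l=2c_{l-1}^2$. Build $\{h_n\}$ in stages $s=1,2,\dots$. Stage $s$ has blocks $l=0,\dots,s$ of $t_sc_l$ equal bandwidths, and after block $l$ the value of $h^d$ is divided by $c_l$. If $t_s$ grows fast enough, then (7) holds, and both the length of a block and its sum of $h_i^d$ at least double from block to block. Hence $S_n\le3$. But the first $t_s$ indices of each of the blocks $1,\dots,s$ are counted in (8) at $t=3t_s$.

## An Application in Discrimination

Suppose that one of $M$ decisions must be taken on seeing $X$, and that decision $k$ has a random cost $Y^k$, possibly unbounded. The data $D_n$ are $n$ independent copies of $(X,Y^1,\dots,Y^M)$. Estimate $m^k(x)=E\{Y^k|X=x\}$ by $m_n^k$, using (1) or (2), and let $g_n(x)$ be the first $k$ minimizing $m_n^k(x)$. The risk of this rule and the Bayes risk are
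$$L_n=E\{Y^{g_n(X)}|D_n\},\qquad L^*=E\{\min_km^k(X)\}.$$
The rule also predicts its own cost, with error
$$J_n=\int|\min_km_n^k(x)-m^{g_n(x)}(x)|\,\mu(dx).$$
Both $J_n$ and $\int|\min_km_n^k-\min_km^k|\,d\mu$ are at most $\sum_k\int|m_n^k-m^k|\,d\mu$, and their sum bounds $L_n-L^*$. This argument, which is that of Devroye and Wagner (1980a), gives the following.

**Theorem 2.** *Assume* (3), (4) *and* (6), *and for estimate* (2) *also* (7). *For every distribution with integrable costs, $L_n\to L^*$ and $J_n\to0$ in probability. Both limits hold w.p.1 if in addition $\{h_n\}$ is nonincreasing and, for estimate* (2), (8) *holds.*

## Proofs

Let $\|\cdot\|$ be the maximum norm and $B(x,h)$ its closed ball. Rescaling $K$ and the bandwidths, we may take $r=b'=1$ in (3). Put $v_i=h_i^d$, and let $w_i=1$ for (1) and $w_i=1/v_i$ for (2). Define
$$W_{ni}(x)=\frac{w_iK_i(x)}{\sum_{j\le n}w_jK_j(x)},\qquad A_{ni}=\int W_{ni}\,d\mu,$$
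$$c_{ij}=\min(1,w_j/w_i)\min(1,v_j/v_i),\qquad\alpha_{ni}=\Big(\sum_{j\le n}c_{ij}\Big)^{-1}.$$
Then $S_n=\sum_i\alpha_{ni}$ and $\sum_iA_{ni}\le1$. Both $A_{ni}$ and $\alpha_{ni}$ are nonincreasing in $n$. Unless otherwise stated, $c$ and $C$ denote positive constants depending only on $d,b,R$.

Partition $R^d$ into cubes of side $h_j$, and let $Q_j(x)$ be the cube containing $x$. Then $K_j\ge b$ on $Q_j(X_j)$. A ball of radius $Rh_i$ meets at most $N_0\max(1,v_i/v_j)$ of these cubes, where $N_0=(2R+2)^d$. Coverings of this kind go back to Devroye and Wagner (1980b).

If $v_i,v_j\in[u,\theta u]$, then $c_{ij}\ge1/\theta$. Hence
$$\sum_{i:\,u\le v_i\le\theta u}\alpha_{ni}\le\theta\qquad(u>0,\ \theta\ge1).\tag{9}$$
The condition
$$\sum_{j\le n}w_jv_j\Big/\max_{j\le n}w_j\to\infty\tag{10}$$
means $\sum v_j=\infty$ for (1), and is equivalent to (7) for (2). It implies
$$\sum_{i\le n}\alpha_{ni}^2\to0.\tag{11}$$
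To see this, let $\bar v=\max_jv_j$ and $\underline v_n=\min_{j\le n}v_j$. For (1), the $k$-th largest of the first $n$ bandwidths has $1/\alpha_{ni}\ge\max(k,\sum_{j\le n}v_j/\bar v)$, which gives (11). For (2), $\alpha_{ni}\le n^{-1}(\bar v/v_i+v_i/\underline v_n)$. Summing over dyadic ranges of $v_i$ and using (9) gives $\sum_i\alpha_{ni}^2\le C\bar v/(n\underline v_n)\to0$.

Lemmas 1–3 serve for sufficiency, and Lemmas 4 and 5 for necessity.

**Lemma 1.** *There are $\beta,C_0>0$, depending only on $d,b,R$, such that for every $\mu$, every $n$ and every $I\subset\{1,\dots,n\}$,*
$$E\Big\{\exp\Big(\beta\sum_{i\in I}A_{ni}/\alpha_{ni}\Big)\,\Big|\,(X_i,Y_i),\ i\in I\Big\}\le C_0^{|I|}.$$

*Proof.* Put $\tau_i=\sum_{j\le n,\,j\notin I}c_{ij}$. Since $c_{ij}\le1$ and $\sum_i A_{ni}\le1$,
$$\sum_{i\in I}A_{ni}/\alpha_{ni}\le|I|+\sum_{i\in I}\tau_iA_{ni}.\tag{12}$$
We may thus assume that $I$ is a proper subset, so that $\tau_i>0$. Fix the observations in $I$, and let $\beta=b/(16N_0)$. We claim that for any $a_i\ge0$,
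$$P\{A_{ni}\ge a_i\text{ for all }i\in I\}\le\exp\Big(|I|-2\beta\sum_{i\in I}a_i\tau_i\Big).\tag{13}$$
In proving this we omit from all sums the indices with $a_i=0$.

Start with the observations in $I$ and insert the others one at a time. Let $W_i$ and $A_i$ be the weight function of observation $i$ and its integral just before $X_j=y$ is inserted. Let $W_i'$ and $A_i'$ be the new values. Where $W_i>0$, the current denominator is at most $w_i/W_i$, and on $Q_j(y)$ it increases by at least $bw_j$. Therefore $W_i'\le W_i$ everywhere, and
$$W_i-W_i'\ge\frac{bw_jW_i^2}{w_i+bw_jW_i}\ge\frac b2\min(1,w_j/w_i)W_i^2\quad\text{on }Q_j(y).\tag{14}$$
As long as $A_i\ge a_i$ for all $i\in I$, define
$$\Delta_j=\frac b2\sum_{i\in I}\frac{a_i}{A_i^2}\min(1,w_j/w_i)\int_{Q_j(y)}W_i(x)\min(W_i(x),W_i(y))\,\mu(dx).$$
Then $0\le\Delta_j\le\sum_{i\in I}W_i(y)\le1$.

Integrate the integral in this formula with respect to $\mu(dy)$. By symmetry, the inequality $(s+t)\min(s,t)\ge st$, and the Cauchy–Schwarz inequality, the result is at least
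$$\frac12\sum_Q\Big(\int_QW_i\,d\mu\Big)^2\ge\frac{A_i^2}{2N_0}\min(1,v_j/v_i),$$
where $Q$ runs over the cubes of side $h_j$. So the conditional mean of $\Delta_j$, given the observations already present, is at least $4\beta\sum_ia_ic_{ij}$. Since $e^{-t}\le1-t/2$ on $[0,1]$, the conditional mean of $e^{-\Delta_j}$ is at most $\exp(-2\beta\sum_ia_ic_{ij})$.

The events that $A_i\ge a_i$ for all $i$ decrease from step to step, ending with the event $\mathcal E$ in (13). Successive conditioning gives
$$E\Big\{1_{\mathcal E}\exp\Big(-\sum_{j\notin I}\Delta_j\Big)\Big\}\le\exp\Big(-2\beta\sum_ia_i\tau_i\Big).$$
On $\mathcal E$, (14) yields $\Delta_j\le\sum_i(a_i/A_i'-a_i/A_i)$. These bounds telescope to $\sum_j\Delta_j\le|I|$, which proves (13).

Now apply (13) with $a_i=k_i/\tau_i$ for integers $k_i\ge0$:
$$E\exp\Big(\beta\sum_i\tau_iA_{ni}\Big)\le\sum_{(k_i)}e^{\beta\sum(k_i+1)}e^{|I|-2\beta\sum k_i}=\Big(\frac{e^{1+\beta}}{1-e^{-\beta}}\Big)^{|I|}.$$
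With (12) this proves the lemma. Q.E.D.

Taking $|I|=1$, we obtain
$$EA_{ni}^2\le C\alpha_{ni}^2,\qquad E\sum_iA_{ni}|Y_i|\le CS_nE|Y|.\tag{15}$$

**Lemma 2.** *Assume* (6), (10), *and $\#\{i:1/\alpha_{ii}\le t\}\le\Gamma t$ for some $\Gamma$ and all $t>0$. If $Y\ge0$ is integrable, then*
$$\limsup_n\sum_{i\le n}A_{ni}Y_i\le C\,(\sup_nS_n)\,EY\quad\text{w.p.1}.$$

*Proof.* For $k\ge0$ put $\varepsilon_k=2^{-k/2}$ and
$$Y_{ik}=Y_i1_{\{2^{-k-1}<\alpha_{ii}Y_i\le2^{-k}\}},\qquad F_{nk}=\sum_{i\le n}A_{ni}Y_{ik},\qquad e_{nk}=\sum_{i\le n}\alpha_{ni}EY_{ik}.$$
Then $\sum_ke_{nk}\le S_nEY$, and the counting hypothesis gives
$$\sum_iP\{\alpha_{ii}Y_i>2^{-k-1}\}\le2^{k+1}\Gamma EY.\tag{16}$$

The variables $\zeta_i=2^k\alpha_{ni}Y_{ik}$ lie in $[0,1]$. By convexity,
$$\exp(\beta2^kF_{nk})\le\prod_{i\le n}\big(1+\zeta_i\exp(\beta A_{ni}/\alpha_{ni})\big).$$
Expand the product and apply Lemma 1 to each term. This gives
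$$E\exp(\beta2^kF_{nk})\le\prod_i(1+C_0E\zeta_i)\le\exp(C_02^ke_{nk}).$$
Using $1_{\{Y_{nk}>0\}}\exp(\beta A_{nn}/\alpha_{nn})$ in place of the $n$-th factor, we get in the same way
$$E\{1_{\{Y_{nk}>0\}}\exp(\beta2^kF_{nk})\}\le C_0P\{Y_{nk}>0\}\exp(C_02^ke_{nk}).$$
Let $\mathcal B_{nk}$ be the event $F_{nk}>(C_0/\beta)e_{nk}+\varepsilon_k$. By Markov's inequality,
$$P\{\mathcal B_{nk}\}\le e^{-\beta/\varepsilon_k},\qquad P\{\mathcal B_{nk},\,Y_{nk}>0\}\le C_0P\{Y_{nk}>0\}e^{-\beta/\varepsilon_k}.\tag{17}$$

The increases of $n\mapsto e_{nk}$, starting from $e_{0k}=0$, add up to at most $\sum_i\alpha_{ii}EY_{ik}$. This is at most $2\Gamma EY$ by (16), so the total variation is at most $4\Gamma EY$. We can therefore cut the positive integers into at most $1+4\Gamma EY/\varepsilon_k$ intervals, on each of which $e_{nk}$ stays within $\varepsilon_k$ of its first value.

Call $n$ a *checkpoint* for $k$ if it begins one of these intervals or if $Y_{nk}>0$. By (16), (17) and the Borel–Cantelli lemma, w.p.1, for all large $k$, the event $\mathcal B_{nk}$ occurs at no checkpoint. Between checkpoints $F_{nk}$ cannot increase. Thus w.p.1, for all large $k$ and all $n$,
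$$F_{nk}\le(C_0/\beta)(e_{nk}+2\varepsilon_k)+\varepsilon_k.$$
Sum this over $k\ge k_0$. The terms of $\sum_iA_{ni}Y_i$ left out have $\alpha_{ii}Y_i>2^{-k_0}$. By (16) there are finitely many such indices w.p.1. For each fixed $i$, $A_{ni}\downarrow0$ w.p.1 by (11) and (15). Let $n\to\infty$ and then $k_0\to\infty$. Q.E.D.

**Lemma 3.** *Assume* (10). *Let $|Y|\le1$, and let $m$ have a uniformly continuous version with $|m|\le1$. Then $EI_n\to0$. Moreover, $I_n\to0$ w.p.1 for estimate* (1), *and also for estimate* (2) *if $\{h_n\}$ is nonincreasing and* (8) *holds.*

*Proof.* We replace the denominator by its mean, as in Devroye and Krzyżak (1989). Put $Z_n(x)=\sum_{i\le n}w_iK_i(x)$ and $\lambda_n(x)=EZ_n(x)$. For any $\mu$, $\liminf_{h\to0}\mu(B(x,h))/h^d>0$ at $\mu$-almost every $x$ (see Devroye, 1981). At such $x$, (10) gives $\lambda_n(x)/\max_{i\le n}w_i\to\infty$. Also
$$|m_n(x)-m(x)|\le G_n(x):=\frac{\big|\sum_{i\le n}w_iK_i(x)(Y_i-m(x))\big|+2|Z_n(x)-\lambda_n(x)|}{\lambda_n(x)}.$$
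By uniform continuity, (4) and Toeplitz's lemma, the first sum has mean $o(\lambda_n(x))$. It and $Z_n(x)$ have variance at most $4\lambda_n(x)\max_{i\le n}w_i$. Hence $EG_n(x)\to0$. Since $EG_n(x)\le6$, we get $E\int G_nd\mu\to0$.

For (1), $\sum_iEK_i(x)/\lambda_i(x)^2<\infty$, so $G_n(x)\to0$ w.p.1 by Kolmogorov's criterion. Fubini's theorem and bounded convergence give $I_n\to0$ w.p.1, as in Lemma 1 of Devroye and Wagner (1980a).

For (2), fix $i$ and put $u_j=w_j\min(1,v_j/v_i)$. By the Cauchy–Schwarz inequality, for $\mu$-almost all $x$,
$$\frac b{\lambda_n(x)}\le\frac1{\sum_{j\le n}w_j\mu(Q_j(x))}\le\Big(\sum_{j\le n}u_j\Big)^{-2}\sum_{j\le n}\frac{u_j^2}{w_j\mu(Q_j(x))}.$$
Let $t_i=v_i\sum_{j\le i}1/v_j$. Counting cubes and using the monotonicity of the bandwidths, we find for every $z$
$$\int_{B(z,Rh_i)}\frac{w_i}{\lambda_n}\,d\mu\le\frac{N_0w_i}{b\sum_{j\le n}u_j}=\frac{N_0}{b(t_i+n-i)}.$$
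Now $t_i+n-i\ge\max(t_n,n-i+1)$. Hence changing the $i$-th observation changes $\int G_nd\mu$ by at most a number $d_i$, where $\sum_id_i^2\le C/t_n$. The inequality of McDiarmid (1989) gives
$$P\Big\{\Big|\int G_nd\mu-E\int G_nd\mu\Big|>\varepsilon\Big\}\le2\exp\Big(-2\varepsilon^2\Big/\sum_id_i^2\Big)\le2e^{-c\varepsilon^2t_n}.$$
This is summable by (8). Q.E.D.

In the next two lemmas $n$ is fixed. Permuting $h_1,\dots,h_n$ affects neither $S_n$ nor the distribution of $m_n$. We therefore assume $v_1\ge\dots\ge v_n$, so that $w_1\le\dots\le w_n$. Write
$$\alpha_i=\alpha_{ni},\qquad V_i=\sum_{i<j\le n}v_j,\qquad\Omega_i=\sum_{j\le i}w_j,$$
and call $\alpha(p,q]=\sum_{p<i\le q}\alpha_i$ the *load* of the interval $(p,q]$. Since $\alpha_i\le v_i/V_{i-1}$ and $\alpha_i\le w_i/\Omega_i$,
$$V_q\le e^{-\alpha(p,q]}V_p,\qquad\Omega_p\le e^{-\alpha(p,q]}\Omega_q.\tag{18}$$

A *chain of the first kind* of length $N$ consists of indices $0\le p_0<\dots<p_N\le n$ with
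$$\alpha(p_{r-1},p_r]\ge1\quad(1\le r\le N),\qquad p_{r+1}-p_0\ge2(p_r-p_0)\quad(1\le r<N).$$
A *chain of the second kind* with parameters $H$ and $\delta\in(0,1)$ consists of indices $1\le i_1<\dots<i_H<q\le n$ with
$$\alpha(i_k,i_{k+1}]\ge4^d+2\ \ (k<H),\qquad\alpha(i_H,q]\ge1,\qquad v_{i_k}\Omega_{i_k}\ge\delta(q-i_k)\ \ (k\le H).$$

**Lemma 4.** *For positive integers $N,\Lambda$ there is $\sigma=\sigma(N,\Lambda,d)$ with the following property. If $S_n\ge\sigma$, then either there is a chain of the first kind of length $N$, or the estimate is* (2) *and there is a chain of the second kind with $H\le\sigma$ and $(H-2)\delta\ge\Lambda$.*

*Proof.* For (1), take $p_0=0$ and $N$ consecutive intervals with loads in $[1,2)$. Since $\Omega_i=i$, (18) shows that their endpoints form a chain.

For (2), define $\sigma_1=1$ and
$$\theta_r=\frac1{8(\sigma_r+1)},\quad H_r=2+\Lambda/\theta_r^2,\quad g_r=(4^d+4)(H_r+1),\quad\sigma_{r+1}=g_r(\sigma_r+1).$$
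We show by induction that an interval of load at least $\sigma_r$ contains either $(p_0,p_r]$ for some chain of the first kind of length $r$, or a chain of the second kind with parameters $H_l,\theta_l^2$ for some $l<r$. This is trivial for $r=1$.

In an interval of load at least $\sigma_{r+1}$, take $g=g_r$ consecutive intervals $G_1,\dots,G_g$ with loads in $[\sigma_r,\sigma_r+1)$. Let $q$ be the last index of $G_g$.

Suppose first that $|G_k|\le\sum_{l>k}|G_l|$ for some $k$. Apply the induction hypothesis to $G_k$. If it gives a chain of the second kind, we are done. If it gives one of the first kind, extend that chain by $p_{r+1}=q$.

Otherwise, $\sum_{l\ge k}|G_l|\le2|G_k|$ for every $k$. Fix $k<g$, put $\theta=\theta_r$, and let $p$ be the last index of $G_{k+1}$. Some $i\in G_k$ has $1/\alpha_i\ge8\theta|G_k|$. Let $i'$ be the last index in $[i,p]$ with $v_{i'}\ge\theta v_i$.

In the sum $1/\alpha_i=\sum_jc_{ij}$, the terms with $j>p$ contribute $V_p/v_i\le e^{-1}V_i/v_i\le1/(2\alpha_i)$. Those with $i'<j\le p$ contribute at most $2\theta|G_k|\le1/(4\alpha_i)$. Since $c_{ij}\le v_iw_j$, it follows that
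$$v_{i'}\Omega_{i'}\ge\theta v_i\Omega_{i'}\ge\frac\theta{4\alpha_i}\ge2\theta^2|G_k|\ge\theta^2(q-i').$$
The indices $i'\in G_k\cup G_{k+1}$ obtained for $k=(4^d+4)l$, $1\le l\le H_r$, form a chain of the second kind. Take $\sigma=\sigma_N$. Q.E.D.

The next construction is modelled on the usual example of an integrable function whose dyadic maximal function is not integrable. Its scales must be fitted to the bandwidths.

**Lemma 5.** *For each positive integer $\Lambda$ there is $\sigma=\sigma(\Lambda,d)$ with the following property. If $S_n\ge\sigma$, there are a cube $E_1$ and nonzero absolutely continuous measures $\nu^*\le\nu$ on it such that*
$$\nu(E_1)\le2^\sigma\max_i\alpha_i,\qquad\nu^*(E_1)\ge2^{-\sigma}\nu(E_1),$$
*and*
$$E\int_{E_1}m_n\,d\mu\ge c\Lambda\,\nu^*(E_1)\tag{19}$$
*for every distribution satisfying the following two requirements. Within distance $R\max_jh_j$ of $E_1$, $\mu$ coincides with $\nu$. On $\{X\in E_1\}$, $Y$ is $0$ or $1$, with $P\{X\in dx,Y=1\}=\nu^*(dx)$.*

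*Proof. Step 1: the measures.* We shall choose $H\ge3$ and positive numbers $T_k,f_k$, $1\le k\le H$, such that
$$T_k/T_{k+1}\in\{1,2^d,2^{2d},\dots\},\qquad f_{k+1}\ge4^df_k.$$
Let $E_1$ be a cube of volume $T_1/f_1$. Suppose that $E_k$ is a union of $T_1/T_k$ disjoint cubes of volume $T_k/f_k$. Cut each into $T_k/T_{k+1}$ equal cubes, called *$k$-cells*, of volume $a_k=T_{k+1}/f_k$. In the lower corner of each cell place a cube of volume $T_{k+1}/f_{k+1}$. Its side is at most a quarter of that of the cell. These corner cubes form $E_{k+1}$.

Let $\nu_k$ have density $f_k$ on $E_k$. Each $\nu_k$ has total mass $T_1$, and each $\nu_l$ with $l\ge k$ gives mass $T_{k+1}$ to every $k$-cell. For a small constant $\kappa\in(0,1)$ put
$$\nu=\kappa\sum_{k=1}^H2^{-k}\nu_k,\qquad\nu^*=\kappa2^{-H}\nu_H.$$
Then $\nu(E_1)\le T_1$ and $\nu^*(E_1)\ge2^{-H}\nu(E_1)$.

In each $k$-cell take the part corresponding to $(1/2,3/4)^d$ in the unit cube, and let $E_k^\circ$ be the union of these parts. The sets $E_k^\circ$ are disjoint, and $\nu(E_k^\circ)\ge4^{-d}\kappa2^{-k}T_1$. The distance from $E_k^\circ$ to $E_{k+1}$ is at least $a_k^{1/d}/4$.

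*Step 2: the chance of a positive weight.* Fix $2\le k\le H-1$ and $x\in E_k^\circ$. Put
$$\xi_j=1_{\{K_j(x)>0\}},\quad P_j=E\xi_j,\quad\pi_{lj}=\kappa2^{-l}\min(T_l,f_lv_j),\quad J=\{j:a_k\le v_j<a_{k-1}\}.$$
With constants independent of $\kappa$ and $H$,
$$P_j\le C\sum_{l\le k}\pi_{lj}\ \text{ for all }j,\qquad P_j\le C\pi_{kj}\ \text{ if }v_j<a_{k-1}.\tag{20}$$

To prove this, let $B=B(x,Rh_j)$. If $v_j<a_l$, then $\nu_l(B)\le Cf_lv_j=C\min(T_l,f_lv_j)$. The remaining components are handled in two cases.

If $v_j\ge a_k$, let $l$ be the least index with $v_j\ge a_l$. Then $B$ meets at most $Cv_j/a_l$ of the $l$-cells and, when $l>1$, at most $C$ of the $(l-1)$-cells. Thus $\nu_{l'}(B)\le C\min(T_l,f_lv_j)$ for all $l'\ge l$.

If $v_j<a_k$, then $B$ meets at most $C$ of the $k$-cells, and it misses $E_{k+1}$ unless $v_j\ge(4R)^{-d}a_k$. Thus $\nu_{l'}(B)\le Cf_kv_j$ for $l'>k$.

This proves the first bound in (20). The second follows because the geometric growth of the $f_l$ gives
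$$\sum_{l'<l}\pi_{l'j}\le C\kappa2^{-l}f_{l-1}v_j\le C\pi_{lj}\quad\text{if }v_j<a_{l-1}.\tag{21}$$

For $j\in J$, the ball $B(x,h_j)$ contains at least $\min(T_k/T_{k+1},2^{-d}v_j/a_k)$ whole $k$-cells. Hence
$$P_j\ge c\pi_{kj},\qquad P\{X_j\in B(x,h_j),Y_j=1\}\ge c2^{k-H}\pi_{kj}\qquad(j\in J).\tag{22}$$
By (20), (22) and independence,
$$Em_n(x)\ge c2^{k-H}\sum_{i\in J}P_i\,E\frac{w_i}{w_i+\sum_{j\ne i}w_j\xi_j}=c2^{k-H}\rho(x),\qquad\rho(x)=E\frac{\sum_{i\in J}w_i\xi_i}{\sum_{j\le n}w_j\xi_j}.$$
If $\rho(x)\ge\rho_0$ for all these $k$ and $x$, integration gives
$$E\int_{E_1}m_nd\mu\ge c(H-2)\rho_0\,\nu^*(E_1).\tag{23}$$
To bound $\rho$ we use the following consequence of independence and Jensen's inequality. For $J\subset J'$ and positive numbers $u_j$,
$$E\frac{\sum_Ju_j\xi_j}{\sum_{J'}u_j\xi_j}\ge\frac{\sum_Ju_jP_j}{\max_Ju_j+\sum_{J'}u_jP_j}.\tag{24}$$

Put $M=2\cdot4^d$, choose an integer $s$ with $2^{s-d}\ge M^{\Lambda+2}$, and apply Lemma 4 with $N=2s(\Lambda+3)+1$.

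*Step 3: a chain of the first kind.* Let $H=\Lambda+2$ and
$$\Phi(T,f)=\sum_{j>p_0}\min(T,fv_j).$$
Splitting the sum at $p_r$ and using the ordering of the $v_j$, we have
$$\min\{T(p_r-p_0),\,fV_{p_r}\}\le\Phi(T,f)\le T(p_r-p_0)+fV_{p_r}.\tag{25}$$
For $1\le k\le H+1$ let $q_k=p_{2sk}$, and let $T_k$ be the power of $2^{-d}$ with $2^{-d}<T_k(q_k-p_0)\le1$. By (18) and (25) with $r=2sk+s$, we have $\Phi(T_k,1/V_{q_{k+1}})\ge2^{s-d}\ge M^k$ for $k\le H$. By continuity we can choose $f_k\le1/V_{q_{k+1}}$ so that
$$\Phi(T_k,f_k)=M^k,\qquad\Phi(T_{k+1},f_k)\le2,\tag{26}$$
the inequality coming from (25). Since $\Phi(T_{k+1},4^df_k)\le M<M^{k+1}$, we have $f_{k+1}>4^df_k$. Also $T_1\le1/(q_1-p_0)\le\max_i\alpha_i$.

We have $v_{q_1}\ge a_1$, for otherwise $M=\Phi(T_1,f_1)\le1+\Phi(T_2,f_1)\le3$. So every $j$ with $v_j<a_1$ exceeds $q_1$.

In $\Phi(T_k,f_k)$, the terms with $v_j<a_k$ total at most $\Phi(T_{k+1},f_k)\le2$. Those with $v_j\ge a_{k-1}$ total at most $\Phi(T_k,f_{k-1})\le2$. Thus (20), (22) and (26) give
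$$\sum_{v_j<a_k}P_j\le C\kappa,\qquad\sum_{j\in J}P_j\ge c\kappa(M/2)^k,\qquad\sum_{j>p_0}P_j\le C\kappa(M/2)^k.$$
Let $w^*=\min_Jw_j$. By (18), $\Omega_{p_0}\le\Omega_{q_1}-\Omega_{p_0}\le(q_1-p_0)w^*$. Consequently $\sum_{j\le p_0}w_jP_j\le T_1\Omega_{p_0}\le w^*$.

Fix $\kappa$ so small that $C\kappa\le1/2$. With probability at least $1/2$, all $\xi_j$ with $v_j<a_k$ vanish, and this event is independent of the other $\xi_j$. On it, lowering the weights in $J$ to $w^*$ can only lower the ratio defining $\rho$. Apply (24) with $J'=\{j:v_j\ge a_k\}$ and $u_j=\min(1,w_j/w^*)$. We get
$$\rho(x)\ge\frac12\cdot\frac{c\kappa(M/2)^k}{2+C\kappa(M/2)^k},$$
which is bounded below by a positive constant. Now (23) gives (19).

*Step 4: a chain of the second kind.* Here $w_j=1/v_j$. Use the $H$ of the chain, and put
$$T_k=T=2^H/(q-i_H),\qquad f_k=T/v_{i_k},\qquad U_k=\sum_{j:\,v_j\ge v_{i_k}}w_j.$$
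Then $a_k=v_{i_k}$ for $k<H$, and $T\le2^H\max_i\alpha_i$. By (9) with $\theta=4^d$, and by (18),
$$v_{i_{k+1}}<4^{-d}v_{i_k},\qquad U_k\le e^{-2}U_{k+1}.$$
In particular $f_{k+1}\ge4^df_k$. By (18) again, $V_q\le V_{i_H}-V_q\le(q-i_H)v_{i_H}$. So, for $\kappa$ small enough, (20) gives
$$\sum_{j>q}P_j\le C\kappa2^{H-k}v_{i_H}/v_{i_k}\le C\kappa\le1/2.$$

Write $z=2^{-k}TU_k$. By (22), $\sum_Jw_jP_j\ge c\kappa z$. By (20) and (21), $P_j\le C2^{-l}T$ when $a_l\le v_j<a_{l-1}$ and $l\le k$, where $a_0=\infty$. Therefore
$$\sum_{v_j\ge a_k}w_jP_j\le CT\sum_{l\le k}2^{-l}U_l\le Cz.$$
At most $q-i_k\le a_kU_k/\delta$ indices $j\le q$ have $v_j<a_k$. Each of them has $w_jP_j\le C2^{-k}T/a_k$, so together they contribute at most $Cz/\delta$. Finally,
$$\max_Jw_j\le\frac1{a_k}\le\frac{U_k}{\delta(q-i_H)}\le\frac z\delta.$$
Restrict to the event that $\xi_j=0$ for all $j>q$, and apply (24) with $J'=\{1,\dots,q\}$ and $u_j=w_j$. This gives $\rho(x)\ge c\delta$. Since $(H-2)\delta\ge\Lambda$, (19) follows from (23).

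In both cases $H$ is bounded in terms of $\Lambda$ and $d$, and we enlarge $\sigma$ to exceed this bound. Q.E.D.

*Proof of Theorem 1. Sufficiency.* We first check (10). For (2) it is (7). For (1), suppose that (6) holds but $\sum v_j<\infty$, and put $\varphi(u)=\sum_{j\ge1}\min(u,v_j)$. The numbers $\min(u,v_i)/\varphi(u)$ sum to $1$, and each tends to $0$ as $u\downarrow0$. They are bounded by $v_i/\varphi(v_i)$, since $\varphi(u)$ is nondecreasing and $\varphi(u)/u$ is nonincreasing. But $\sum_iv_i/\varphi(v_i)\le\sup_nS_n<\infty$, which contradicts dominated convergence.

Let $E|Y|^p<\infty$, $p\ge1$, and $\varepsilon>0$. Take a bounded truncation $\tilde Y$ of $Y$ and a continuous compactly supported function $g$ such that
$$Y'=\tilde Y-E\{\tilde Y|X\}+g(X)$$
satisfies $E|Y-Y'|^p<\varepsilon$. Let $m_n'$ be the estimate computed from the $Y_i'$. By Jensen's inequality,
$$3^{1-p}\int|m_n-m|^pd\mu\le\int|m_n'-g|^pd\mu+\sum_iA_{ni}|Y_i-Y_i'|^p+\varepsilon.$$
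Since $Y'$ is bounded, Lemma 3 applies after scaling, and the first term on the right tends to $0$ in the mean. By (15), the second has mean at most $CS_n\varepsilon$. This proves convergence in the mean.

For nonincreasing bandwidths, $1/\alpha_{ii}$ equals $i$ for (1), and $h_i^d\sum_{j\le i}h_j^{-d}$ for (2). Under the stated conditions for strong consistency, Lemmas 2 and 3 therefore apply, and the same inequality gives convergence w.p.1.

*Proof of* (iv). Here (10) and (11) hold, and $S_n$ is unbounded. For $s=1,2,\dots$ choose $\Lambda$ so that $c\Lambda\ge s2^s$ in (19), and let $\sigma_s$ be the corresponding constant of Lemma 5. Choose $n_s>n_{s-1}$ such that
$$S_{n_s}\ge\sigma_s,\qquad4^{\sigma_s}\sum_i\alpha_{n_si}^2\le4^{-s-1}.$$
The measure $\nu$ of Lemma 5 then has mass at most $2^{-s-1}$. Take finitely many translates of it with total mass in $[2^{-s-1},2^{-s}]$. Set $Y=y_s$ when $X$ is drawn from a translate of the component $\nu^*$, and $Y=0$ otherwise. Choose $y_s$ so that these translates contribute $2^{-s}$ to $EY$. Then $y_s\le2^{\sigma_s+1}$.

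Do this for all $s$. Spread any remaining mass uniformly over one more cube, on which $Y=0$. Place all the cubes at mutual distances greater than $R\max_jh_j$. Then $X$ has a density and $EY=1$.

Let $F_s$ be the integral of $m_{n_s}$ with respect to $\mu$ over the cubes of stage $s$. By (19), $EF_s\ge s$. Deleting observation $i$ changes $F_s$ by at most $y_sA_{n_si}$. The Efron–Stein inequality states that a square integrable function $F$ of independent variables has variance at most $\sum_iE(F-F^{(i)})^2$, for any $F^{(i)}$ not depending on the $i$-th variable (Boucheron, Lugosi and Massart, 2013, Theorem 3.1). With (15) it gives
$$\operatorname{Var}F_s\le Cy_s^2\sum_i\alpha_{n_si}^2\le C4^{-s}.$$
Since $I_{n_s}\ge F_s-1$, (iv) follows.

*Necessity.* Suppose that $\sum v_j<\infty$. Let $Y\equiv1$, and let $X$ be uniform on a cube of volume $2(2R)^d\sum v_j$. Either estimate vanishes on at least half of this cube, so $I_n\ge1/2$. Together with (iv), this proves necessity in (i) and (ii).

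For (iii) we may now assume $\sum v_j=\infty$. Suppose that (7) fails, so that $Nv_N\le M$ for some $M$ and arbitrarily large $N$. Let $X$ be uniform on $[0,1]^d$, and let $Y$ be an independent fair sign. Then $m=0$ and $E|m_n(x)|\ge E\max_iW_{ni}(x)$. For each large such $N$, choose $n>N$ with
$$1/4\le(2R)^d\sum_{N<j\le n}v_j\le1/2.$$
Let $x\in[1/4,3/4]^d$. With probability at least $R^{-d}/8$, exactly one $j\in(N,n]$ has $K_j(x)>0$, and this $j$ has $K_j(x)\ge b$. Its weight satisfies $w_j\ge N/M$. Independently, by Markov's inequality, $\sum_{i\le N}w_iK_i(x)\le2(2R)^dN$ with probability at least $1/2$. So $EI_n$ stays away from $0$ along these $n$, while $I_n\le1$. Hence (7) is necessary, and by (iv) so is (6).

Finally, let $\mu$ be a point mass. Then (2) is the weighted average $\sum w_iY_i/\sum w_i$. Here $\sum w_i=\infty$, and $w_n/\sum_{i\le n}w_i\to0$ by (7). Jamison, Orey and Pruitt (1965) showed that such averages converge w.p.1 to $EY$ for every integrable $Y$ if and only if $\#\{n:\sum_{i\le n}w_i\le tw_n\}=O(t)$. This is (8). Q.E.D.

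*Proof of the assertion in Remark 1.* Let $K(u)=e^{-|u|^2}$, with the Euclidean norm, and let $\{h_n\}$ be strictly decreasing. Fix $s$, and let $\delta$ be the reciprocal of an integer with $\log(1/\delta)\ge4^s$.

Take $M$ clusters, each consisting of $N$ atoms $z+t^ke$, $1\le k\le N$, of mass $2^{-s}/(MN)$. Here $z$ depends on the cluster, $e$ is a unit vector and $\delta N$ is an integer. Put $Y=1/\delta$ on the first $\delta N$ atoms of each cluster, and $Y=0$ on the others.

Within a cluster, generate the atom number as $\lceil NU\rceil$ with $U$ uniform on $(0,1)$. Call the first observation in the cluster with $U\le\delta$ its *leader*. Let $V$ be the least $U$ among the earlier observations in the cluster, with $V=1$ if there are none. The $M$ variables $V$ are independent, and $P\{V>u\}=\delta/u$ for $\delta\le u<1$. Thus $E(V-\delta)=\delta\log(1/\delta)$.

Suppose that the leader has index at most $n$. Consider an atom with $\delta N<k<NV$ that is not among $X_1,\dots,X_n$. There are at least $N(V-\delta)-n-1$ such atoms. The distance from this atom to the leader is less than $t^k$. Earlier observations in the cluster are at distance at least $(t-1)t^k$. Later ones are at distance at least $(1-1/t)t^k$ and have strictly smaller bandwidths. So, for fixed $n$ and $N$, the leader has weight at least $1/2$ at this atom, provided that $t$, and then the distance to all other clusters, are large enough. If all leaders have appeared by time $n$, it follows that
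$$\int m_nd\mu\ge\frac{2^{-s}}{2\delta M}\sum_{\text{clusters}}\Big(V-\delta-\frac{n+1}N\Big).$$
Choose $M$, $n=n_s$, $N$ and $t$ large, in this order. Then $\int m_{n_s}d\mu\ge2^{s-2}$ with probability at least $1-2^{-s}$. Place the clusters of all stages sufficiently far apart. The resulting distribution has $EY=1$, and $I_{n_s}\to\infty$ in probability. Q.E.D.
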